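# One Number Is an Optimal Short Task Fingerprint in Distributed Multi-task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share solutions to unlabeled tasks must find out which of them hold the same task. Amani, Pahwa, Braverman and Yang (2023) study this for $M$ linear MDPs of dimension $d$ and horizon $H$ whose optimal values are more than $c$ apart. Their agents compare estimated optimal values, at a cost of $\tilde O(d^3H^6c^{-2}\cdot M/N)$ episodes for each of $N$ agents. We determine how far this cost can be reduced. Every protocol that communicates $e^{o(d)}$ bits needs $\Omega(d^2H^3c^{-2}\cdot M/N)$ episodes per agent, even with shared randomness and unlimited interaction. For polynomially small $c$, uploading one number per assigned task matches this bound up to logarithms. We also locate the budget at which longer messages start to help. For two agents, a fixed horizon and a large state space $\mathcal S$, it is $c^2\log|\mathcal S|$ bits, up to factors polynomial in $d$. Below this budget $\Omega(d^2/c^2)$ episodes are necessary, and above it $\tilde O(d/c^2)$ suffice.

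## 1 Introduction

An agent can reuse another agent's work once it recognizes that they face the same task. Amani et al. (2023), motivated by DARPA's program on shared-experience lifelong learning, modeled this with a pool of unlabeled linear MDPs whose optimal values are separated. In their algorithm, DistMT-LSVI, each agent explores its task alone and estimates the optimal value. A server then groups the tasks by this fingerprint.

The fingerprint looks wasteful. It reduces all the exploration data to one number, and deciding whether two environments are equal can be easier than estimating anything about either. The agents could instead compare regression weights, covariance matrices or trained networks. They could also question each other and design experiments together.

We show that none of this helps in the worst case until the messages become very long. For two agents and small $c$, the results are as follows.

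| Bits communicated | Episodes | Source |
|---|---|---|
| $O(\log(H/c))$ | $\tilde O(d^3H^6/c^2)$ | Amani et al. (2023), with the value rounded |
| Any budget from $O(\log(H/c))$ to $\gamma c^2\log\lvert\mathcal S\rvert/(d^2H^4)$ | $\tilde\Theta(d^2H^3/c^2)$ | Theorem 1, Proposition 1 |
| $\mathrm{poly}(d)\,c^2\log\lvert\mathcal S\rvert$, with $H$ fixed | $\tilde O(d/c^2)$ | Theorem 2 |

Here $\gamma>0$ is a constant, and $\log|\mathcal S|$ ranges from a polynomial in $dH/c$ up to $e^{\gamma d}$. A protocol that beats the value fingerprint on all state spaces must therefore send exponentially many bits. The last row shows that the restriction on communication cannot be removed. In particular, Theorem 1 does not follow from any lower bound on estimating the optimal value.

In our hard instances a state is a long string of bits, only one of which matters much for the value. Finding out which bit this is takes as many episodes as estimating the value. With fewer episodes, the agents have to compare the frequencies of all the bits, and sampling noise prevents them from doing so with a short hash.

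**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. Total variation distance is $\mathrm{TV}$, and $\mathrm{Hel}^2(P,P')=1-\sum\sqrt{PP'}$, so that $\mathrm{TV}^2\le2\,\mathrm{Hel}^2$. The notation $\tilde O$ hides logarithmic factors, none of which depends on the number of states or actions.

## 2 Problem formulation

**Tasks and value functions.** There are $M$ episodic MDPs with common finite state and action spaces $\mathcal S,\mathcal A$, horizon $H$ and initial state $s_0$. Task $m$ has unknown transitions $\mathbb P_{m,h}$, unknown deterministic rewards $r_{m,h}\in[0,1]$, and optimal value functions $V^*_{m,h}$ and $Q^*_{m,h}$. We keep both assumptions of Amani et al. (2023), writing $c$ for their $c_{\rm Sep}$.

**Assumption 1 (Linear MDPs).** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that
$$\mathbb P_{m,h}(\cdot|s,a)=\langle\phi(s,a),\mu_{m,h}(\cdot)\rangle,\qquad r_{m,h}(s,a)=\langle\phi(s,a),\eta_{m,h}\rangle .$$
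Moreover $\|\eta_{m,h}\|_2\le\sqrt d$, and $\|\int f\,d\mu_{m,h}\|_2\le\sqrt d$ whenever $|f|\le1$.

**Assumption 2 (Task separability).** For a known $c\in(0,1]$, distinct tasks satisfy $|V^*_{m,1}(s_0)-V^*_{m',1}(s_0)|>c$.

**Interaction protocol.** Each of $N$ agents receives an independent uniform task, without its label. Agents run episodes and upload bits to a server, in any interleaving. The server relays every upload for free, and the uploads so far determine who speaks next. Randomness may be shared, and computation is unlimited. Budgets for episodes and bits are worst-case. A protocol is *one-shot* if each agent uploads a single message before hearing from anyone.

Amani et al. give each agent $T$ tasks in succession. We count this as $NT$ agents with one task each, and charge anything carried from one assignment to the next as communication. The identification stage of DistMT-LSVI carries no data forward and is one-shot.

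**Goal.** A protocol *identifies the tasks* if, for every pool satisfying Assumptions 1 and 2, the server outputs the partition of the agents by task with probability at least $0.9$.

This is the step responsible for the $c^{-2}$ term in the bound of Amani et al. Our lower bounds do not apply to agents that solve every assignment from scratch and never group them.

## 3 Task identification with short messages

We first describe the hard tasks. Given an integer $\ell$, set
$$D=d-4,\quad L=\lceil e^{D/4000}\rceil,\quad J=\lfloor H/3\rfloor,\quad H'=H-J-1,$$
$$\rho=\frac{20c}{H'},\qquad n=\Big\lfloor\frac{D\ln L}{16\rho^2}\Big\rfloor,\qquad K_0=\Big\lfloor\frac{nJ}{12}\Big\rfloor=\Theta\Big(\frac{d^2H^3}{c^2}\Big).$$

**Actions and states.** The actions form a codebook $\mathcal C_1\cup\dots\cup\mathcal C_\ell\subset[-1,1]^D$, with $L$ codewords in each class. Lemma 1 supplies it. The states are $s_0$, two absorbing states *win* and *lose*, and the *menus* $s\in\{\pm1\}^\ell$.

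For $a\in\mathcal C_y$, let $x(s,a)=\mathrm{sign}(a)$ if $s_y=1$, and $x(s,a)=0$ otherwise. At a menu the feature is
$$\phi(s,a)=2^{-1/2}\big(x(s,a)/\sqrt D,\,1,\,0,\,0,\,0\big).$$
The other three states have the last three basis vectors as features.

**Queries.** A *query* to $w\in[-1,1]^D$ is a vector $x\in\{\pm1\}^D\cup\{0\}$. Its answer is a fresh random sign with mean $\rho\langle x,w\rangle/D$.

**A random pair of tasks.** For each *branch* $j\in[J]$, independently draw $z_j$ uniformly from $[\ell]$, then $w_j$ uniformly from $\mathcal C_{z_j}$, and $p^j$ uniformly from $[-\frac12,\frac12]^\ell$. The tasks $\mathcal M^+$ and $\mathcal M^-$ are defined as follows.

1. At step $j\le J$, the agent leaves $s_0$ with probability $1/(J-j+1)$ and otherwise stays. The exit step is thus uniform on $[J]$.
2. On leaving at step $j$, it reaches a menu with independent coordinates. Their means are given by $p^j$, except that coordinate $z_j$ has mean $\pm\frac12$ in $\mathcal M^\pm$.
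3. At step $j+1$, action $a$ makes the query $x(s,a)$ to $w_j$. The answer $+1$ leads to *win*, and $-1$ to *lose*.
4. The state *win* pays $1$ at each of the last $H'$ steps.

Unspecified transitions lead to *lose*, and unspecified rewards are zero.

**Theorem 1.** There is an absolute constant $\gamma>0$ with the following property. Let $H\ge3$, $N\ge M\ge2$, $Mc\le\gamma H$ and $(dH/c)^6\le\ell\le e^{\gamma d}$, and put
$$B=\gamma\,\frac{c^2\ell}{d^2H^4}.$$
There is a feature map with $2^\ell+3$ states and $e^{O(d)}$ actions for which both statements below hold.

(a) A protocol that identifies the tasks and uploads at most $B$ bits in total needs at least $\gamma Md^2H^3/c^2$ episodes in total.

(b) In a one-shot protocol that identifies the tasks with messages of at most $B$ bits each, every agent needs a budget of at least $\gamma d^2H^3/c^2$ episodes, however large $N$ is.

Assumption 2 already forces $(M-1)c<H$, so the condition on $M$ loses only a constant. Part (a) is the bound $\Omega(d^2H^3c^{-2}M/N)$ per agent. A matching upper bound follows from the regret bound of He et al. (2023).

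**Proposition 1.** There is a one-shot protocol that identifies the tasks in which each agent runs $\tilde O(d^2H^3/c^2+d^7H^8/c)$ episodes and uploads $O(\log(2H/c))$ bits.

Take $c\le(dH)^{-5}$ and the $\tilde\Theta(M)$ assignments used by DistMT-LSVI. With short messages, its identification cost can then be improved by a factor $dH^3$ and no more, up to logarithms.

### 3.1 Proof sketch of Theorem 1

The proof has three steps, carried out in full in Appendix A. All three lemmas are stated under the conditions of Theorem 1. The first gives a codebook whose classes cannot be told apart by $n$ adaptive queries, even by someone who knows the codebook.

**Lemma 1.** There is a codebook with the following properties.

(i) All distinct codewords $a,w$ satisfy $\|w\|_1\ge0.4D$ and $|\langle\mathrm{sign}(a),w\rangle|\le0.05D$.

(ii) Fix a strategy that makes at most $n$ adaptive queries to a uniform $w\in\mathcal C_z$. The law of its queries and answers is within total variation $L^{-1/8}$ of a law that does not depend on $z$.

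The second lemma treats one branch, with parameters $(z,w,p)$ drawn as above. Alice and Bob follow a deterministic protocol. Each draws at most $n$ menus, together they make at most $n$ queries to $w$, and they exchange at most $2B$ bits. Their menus have means $p$, except that coordinate $z$ has mean $\xi$ for Alice and $\xi'$ for Bob.

The *record* $R$ consists of the messages and each party's queries and answers. Let $P_{\xi\xi'}$ be its law given $(z,w,p)$, and abbreviate $\pm\frac12$ to $\pm$.

**Lemma 2.** With $b=2B+6Dn$,
$$\mathbb E\,\mathrm{TV}(P_{--},P_{-+})\le\sqrt{8nb/\ell+16n^2L^{-1/8}}.$$

The third lemma combines the branches.

**Lemma 3.** Alice holds $\mathcal M^-$ and Bob holds $\mathcal M^\pm$. Each runs at most $K_0$ episodes, and they exchange at most $2B$ bits. Let $P^\pm$ be the law of the messages given the pair of tasks and the protocol's coins. Then $\mathbb E\,\mathrm{TV}(P^-,P^+)\le1/8$.

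Theorem 1 follows by filling the pool with independent pairs, separated by constant rewards.

## 4 Task identification with long messages

We now show that the budget $B$ in Theorem 1 has the right dependence on $c$ and $\log|\mathcal S|$. In this section $H$ is fixed, and constants may depend on it. Put $m=\lceil c^{-2}\rceil$ and $\iota=\log(3d/c)$. We write $\mathrm{poly}$ for a quantity bounded by $(2d\iota)^{O(1)}$. Primes refer to Bob's task.

**Function and policy classes.** Call a function *linear* if it equals $\langle\phi,\theta\rangle$ for some $\theta$. By John's theorem, we may restrict to the span of the features and change coordinates so that $\|\phi\|_2\le1$ and $\|\theta\|_2\le\sqrt d\,\|\langle\phi,\theta\rangle\|_\infty$.

Let $\mathcal N\ni0$ be a $c^2$-net, in the supremum norm, of the linear functions bounded by $2H$. Let $\Pi$ consist of the deterministic greedy policies of the sequences in $\mathcal N^H$. Both $\log|\mathcal N|$ and $\log|\Pi|$ are $O(d\iota)$.

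**Exploration policy.** At each state choose a barycentric spanner: actions $a_1(s),\dots,a_d(s)$ such that
$$\phi(s,a)=\sum_k\kappa_k(s,a)\,\phi(s,a_k(s)),\qquad|\kappa_k(s,a)|\le1 .$$
The policy $\pi^0$ plays $a_{k_h}(s_h)$ at step $h$, with $k_h$ uniform on $[d]$. For $\pi\in\Pi$, set
$$W_h^\pi=\prod_{i\le h}d\,\kappa_{k_i}(s_i,\pi_i(s_i)).$$
Let $\|\cdot\|_h$ and $\|\cdot\|'_h$ be the $L_2$ norms at step $h$ under $\pi^0$ in the two tasks.

**The protocol.** The constants $\lambda=O(\iota c^2)$ and $\sigma\in[c,\mathrm{poly}\cdot c]$ are fixed in Appendix B.2. Bob declares the tasks equal unless some step rejects.

1. *Coarse comparison.* Alice runs least-squares value iteration over $\mathcal N$, with $m$ fresh episodes of $\pi^0$ for each step. She obtains $\hat Q_h=\langle\phi,\theta_h\rangle$, the function $\hat V_h=\max_a\hat Q_h$ clipped to $[0,H]$, and $\Lambda_h=\lambda I+\frac1m\sum\phi\phi^\top$. Bob does the same. Alice sends $(\theta_h,\Lambda_h)_h$. Bob rejects unless $\Lambda_h'\preceq4\Lambda_h$ and $\|\theta_h-\theta_h'\|_{\Lambda_h'}\le3\sigma$ for all $h$.

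2. *Choice of experiments.* Bob runs $m$ fresh episodes of $\pi^0$. For each $\pi\in\Pi$, let $\hat\phi_h^\pi$ be the average of $W_h^\pi\phi(s_h,a_h)$. He computes a G-optimal design $\mathcal D_h$ on $\Pi$ for these vectors. For each $h$ and each $1\le k\le k_0=\lceil\log_2 2d\rceil$, he draws $\lceil4dk_0\iota2^{-k}\rceil$ policies from $\mathcal D_h$. Each draw gives an *experiment* $(h,\pi,t)$ with $t=2^{-k/2}c/(4H)$, which he sends to Alice.

3. *Fine comparison.* For each experiment, both agents run $\pi$ on fresh episodes and perform two tests.
   - They estimate the mean of $\hat g=(\text{reward at step }h)+\hat V_{h+1}(s_{h+1})-\hat Q_h(s_h,a_h)$ to within $t/16$. They reject if the estimates differ by more than $t/4$.
   - They apply Lemma 4 to $m$ samples of $(s_h,s_{h+1})$, with $\delta=c$ and $\alpha=t/(4G)$, where $G=2^{10}d^{H+2}\sigma^2/t$. The class consists of the functions $e_{f,\tilde f}/G$ clipped to $[-1,1]$, for $f,\tilde f\in\mathcal N$, where
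$$e_{f,\tilde f}(s,\tilde s)=\max_a\tilde f(\tilde s,a)-\hat V_{h+1}(\tilde s)-(f-\hat Q_h)(s,\pi_h(s)).$$

**Theorem 2.** For every $H$ there is a constant $C$ such that, if $c\le(2d\iota)^{-C}$, this protocol identifies the tasks of two agents. It uses $\tilde O(d/c^2)$ episodes and at most $(2d\iota)^C(1+c^2\log|\mathcal S|)$ bits.

### 4.1 Proof sketch of Theorem 2

Full proofs are in Appendix B. The first lemma turns surplus samples into shorter messages. Write $\|P-P'\|_{\mathcal F}=\max_{f\in\mathcal F}|Pf-P'f|$.

**Lemma 4.** Let $\mathcal F$ be a finite class of functions from a finite set $\mathcal X$ to $[-1,1]$. Let $\alpha,\delta\in(0,1)$ and $\iota_0=\log(4|\mathcal F|/\delta)$. Alice and Bob hold $m\ge C_0\iota_0/\alpha^2$ samples from $P$ and $P'$ respectively, where $C_0$ is an absolute constant. With shared randomness and one message of
$$O\Big(\iota_0+\frac{\iota_0^3\log|\mathcal X|}{m\alpha^4}\Big)$$
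bits, they can distinguish $P=P'$ from $\|P-P'\|_{\mathcal F}\ge\alpha$ with error probability $O(\delta)$.

The other two lemmas concern $u_h=r_h'+\mathbb P_h'V^*_{h+1}-Q_h^*$. This is the Bellman error of Alice's optimal values in Bob's task. It is linear and bounded by $H$.

**Lemma 5.** With probability $1-O(c)$, both of the following hold. If the tasks are equal, Step 1 passes. If Step 1 passes, then for all $h$,
$$\|\hat Q_h-Q_h^*\|_h\le4\sigma,\qquad\|\hat Q_h-Q_h^*\|_h'\le4\sigma,\qquad\|u_h\|_h'\le20d\sigma.$$

**Lemma 6.** Suppose the tasks differ and $\|u_h\|'_h\le20d\sigma$ for all $h$. With probability $1-O(c)$, some experiment $(h,\pi,t)$ has $|\mathbb E'_\pi u_h|\ge t$.

In that experiment, the discrepancy appears either in the mean of $\hat g$ or in a remainder of size $\mathrm{poly}\cdot c$. The remainder needs only relative accuracy $1/\mathrm{poly}$, for which $m$ samples are far more than necessary.

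## 5 Related work

**Task identification and value estimation.** Brunskill and Li (2013) and Nguyen and Mehta (2023) cluster tabular tasks whose models differ at some state–action pair. The latter prove an $\Omega(SA/\lambda^2)$ lower bound for identification at separation $\lambda$. In linear bandits, Maiti et al. (2026) estimate the optimal value on the ball from $O(d/c^2)$ samples, and arXiv:2612.11476 shows that other action sets need superlinearly many. These results do not involve communication. We know of no earlier lower bound that trades episodes against bits for comparing MDPs.

**Distributed RL.** Min et al. (2023) bound from below the number of communications needed to benefit from cooperation in linear MDPs. Salgia and Chi (2024) give round and bit lower bounds for a class of tabular Q-learning algorithms. Liang et al. (2026) learn a common linear MDP with $O(Hd^2)$ scalars per agent per round. These works study how to learn a shared task, whereas we study how to find out whether it is shared.

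**Communication-limited testing.** Andoni et al. (2019) trade samples against bits in two-party closeness testing of discrete distributions. Lemma 2 is a noisy version of the gap-$\ell_\infty$ lower bound (Saks and Sun, 2002; Bar-Yossef et al., 2004), and it follows the latter's Hellinger argument. Its Fisher information step is due to Barnes et al. (2020). Hiding a single biased coordinate also appears in Shamir (2014). Our construction makes the reward depend on that coordinate while keeping its location hidden for $\Theta(d^2H^3/c^2)$ adaptive episodes.

**Other tools.** Lemma 1 adapts strong soft covering (Wyner, 1975; Cuff, 2016) to adaptive queries. Nearly orthogonal actions appear in Weisz et al. (2021), and a waiting state that gains a factor $H$ appears in Domingues et al. (2021). Lemma 4 combines multiplicative weights with the exponential mechanism (Hardt et al., 2012) and the sampling protocol of Braverman and Rao (2014). Bun et al. (2023) similarly use privacy together with correlated sampling. The dyadic allocation in Step 2 is Levin's work-investment strategy.

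## 6 Conclusion

For small separation, the optimal value is a minimax-optimal task fingerprint, up to logarithms, among all protocols with subexponential communication. At a fixed horizon, doing better takes $c^2\log|\mathcal S|$ bits, up to factors polynomial in $d$.

Two limitations remain. 1) The hard instances have exponentially many actions, so small action sets may behave differently. 2) The protocol of Theorem 2 is computationally inefficient, and its polynomial factors have degree growing with $H$.

## Appendix A. Proofs of Section 3

We take $\gamma$ sufficiently small. The conditions of Theorem 1 then force $d$ to be large, and they give $\rho\le\frac12$ and $n\le d^2H^2/c^2\le\ell\le L^{1/100}$.

### A.1 Proof of Lemma 1

Let $\nu$ be the standard Gaussian law conditioned on $[-1,1]^D$. Draw all codewords independently from $\nu$.

Under $\nu$ the coordinates are independent and symmetric, with $\mathbb E|w_i|>0.45$. By Hoeffding's inequality, the two conditions in (i) fail for a given pair with probability at most $e^{-D/200}$ and $2e^{-D/800}$. There are at most $L^4=O(e^{D/1000})$ pairs, so (i) holds with probability $1-o(1)$.

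For (ii), consider a history $\tau=(x_i,y_i)_i$ of at most $n$ queries and answers. There are at most $2^{3Dn}$ such histories. Define
$$q_w(\tau)=\prod_i\frac{1+y_i\rho\langle x_i,w\rangle/D}{2},\qquad\bar q(\tau)=\int q_w(\tau)\,d\nu,\qquad\Psi(\tau)^2=\int q_w(\tau)^2\,d\nu .$$
By Fact 1, for each $z$ and $\tau$ the inequality
$$\frac1L\sum_{w\in\mathcal C_z}q_w(\tau)\ge\bar q(\tau)-L^{-1/4}\Psi(\tau)\tag{1}$$
fails with probability at most $e^{-\sqrt L/2}$. Since $\ell\,2^{3Dn}e^{-\sqrt L/2}=o(1)$, some codebook satisfies (i) and all the inequalities (1). Fix it.

Let $\nu_\tau$ be the probability law proportional to $q_w(\tau)^2\,d\nu$. The function $w\mapsto q_w(\tau)$ is log-concave on the cube. Fact 2 therefore gives $\mathrm{Var}_{\nu_\tau}\langle x,w\rangle\le D$ for every query $x$.

Under $\nu_\tau$, the variable $X_y=(1+y\rho\langle x,w\rangle/D)/2$ has mean at least $1/4$ and variance at most $\rho^2/(4D)$. Hence
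$$\sum_{y=\pm1}\frac{\Psi(\tau,(x,y))}{\Psi(\tau)}=\sum_y\sqrt{\mathbb EX_y^2}\le\sum_y\mathbb EX_y\sqrt{1+4\rho^2/D}\le e^{2\rho^2/D}.$$
By induction on depth, the sum of $\Psi$ over the final histories of a deterministic strategy is at most $e^{2n\rho^2/D}\le L^{1/8}$.

The total variation between $\bar q$ and the law under $\mathcal C_z$ is the sum of the positive parts of their difference. By (1), it is at most $L^{-1/4}L^{1/8}$. For a randomized strategy, condition on its randomness. ∎

### A.2 Proof of Lemma 2

Draw $n$ menus for each party in advance, and call the arrays $S=(S_A,S_B)$. Given the parameters,
$$\Pr(S,R)=\big[\Pr\nolimits_\xi(S_A)\,\mathbf 1_A(S_A,R)\,q_w(\tau_A)\big]\big[\Pr\nolimits_{\xi'}(S_B)\,\mathbf 1_B(S_B,R)\,q_w(\tau_B)\big].\tag{2}$$
Here $\tau_A,\tau_B$ are the two query histories. Each indicator says that the party's queries and messages in $R$ are those prescribed by the protocol. The indicators do not depend on the parameters. The record takes at most $2^b$ values.

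*Step 1: the record says little about coordinate $z$.* Fix $p$, let $(z,w)$ be random, and take $\xi=\xi'=p_z$. Then $S$ is independent of $(z,w)$.

Let $\zeta=\nabla_p\log\Pr(S)$. Its coordinates are independent. Each is a sum of $2n$ independent centered terms $s_y/(1+p_ys_y)\in[-2,2]$. Hoeffding's lemma gives $\mathbb Ee^{\langle v,\zeta\rangle}\le e^{4n\|v\|_2^2}$ for every $v$.

Put $\psi(R)=\mathbb E[\zeta\mid R]$. By (2), the law of $S$ given $(R,z,w)$ does not depend on $(z,w)$, so also $\psi(R)=\mathbb E[\zeta\mid R,z,w]$. Jensen's inequality yields
$$\Pr(R=r)\,e^{\langle v,\psi(r)\rangle}\le e^{4n\|v\|_2^2}.$$
Taking $v=\psi(r)/(8n)$ gives $\|\psi(r)\|_2^2\le16n\ln(1/\Pr(R=r))$. Thus $\mathbb E\|\psi(R)\|_2^2\le16nb$.

Given $S$, the two parties together form one strategy with at most $n$ queries. By Lemma 1(ii), the law of $R$ given $z$ is within $2L^{-1/8}$ of its marginal law. Since $\psi_y^2\le16n^2$ for every $y$,
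$$\mathbb E\,\psi_z(R)^2\le16nb/\ell+32n^2L^{-1/8}.\tag{3}$$

*Step 2: move both parties together.* Fix $z$, $w$ and the other coordinates of $p$, and let $p_z=\xi$ vary. Differentiating (2) gives $\partial_\xi P_{\xi\xi}(r)=\psi_z(r)P_{\xi\xi}(r)$. By Cauchy–Schwarz,
$$\mathrm{Hel}^2(P_{--},P_{++})=\frac12\sum_r\Big(\int_{-1/2}^{1/2}\partial_\xi\sqrt{P_{\xi\xi}(r)}\,d\xi\Big)^2\le\frac18\int_{-1/2}^{1/2}\sum_rP_{\xi\xi}(r)\,\psi_z(r)^2\,d\xi .$$
Average over the fixed quantities. The integral makes $p$ uniform on the whole cube, independently of $(z,w)$. So (3) gives
$$\mathbb E\,\mathrm{Hel}^2(P_{--},P_{++})\le2nb/\ell+4n^2L^{-1/8}.$$

*Step 3: move only Bob.* Summing (2) over $S$ shows that $P_{\xi\xi'}(r)=F_\xi(r)G_{\xi'}(r)$ for some nonnegative functions $F_\xi$ and $G_{\xi'}$. Therefore
$$1-\mathrm{Hel}^2(P_{--},P_{++})\le\sum_r\frac{F_-+F_+}{2}\sqrt{G_-G_+}\le1-\tfrac12\mathrm{Hel}^2(P_{--},P_{-+}).$$
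It follows that $\mathrm{TV}(P_{--},P_{-+})^2\le4\,\mathrm{Hel}^2(P_{--},P_{++})$. Jensen's inequality completes the proof. ∎

### A.3 Proof of Lemma 3

Change Bob's task from $\mathcal M^-$ to $\mathcal M^+$ one branch at a time, and consider the change at branch $j$.

Draw the exit steps of each party's $K_0$ episodes in advance. Each party visits branch $j$ at most $n/12$ times in expectation. By a Chernoff bound, both visit it at most $n/2$ times, except with probability $2^{1-n/2}$.

Condition on the exit steps, the protocol's coins, and the parameters and random seeds of all other branches. These are independent of branch $j$. By convexity, conditioning can only increase the expected total variation. Outside the exceptional event, what remains is a protocol as in Lemma 2. Summing over the branches gives
$$\mathbb E\,\mathrm{TV}(P^-,P^+)\le J2^{1-n/2}+\sqrt{16J^2nB/\ell+48J^2Dn^2/\ell+16J^2n^2L^{-1/8}}.$$
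The three terms under the root are at most $16\gamma$, $48/d$ and $16\ell L^{-1/8}$. Also $n=\Omega(d^2H^2)$. The total is at most $1/8$ when $\gamma$ is small. ∎

### A.4 Proof of Theorem 1

*The pool.* Draw $\lceil M/2\rceil$ independent pairs, indexed by $k=0,1,\dots$. If $M$ is odd, discard one task from the last pair. In pair $k$, add the reward $22ck/J\le1$ in every state at each of the first $J$ steps.

These tasks satisfy Assumption 1. At step $j+1$, the measures attached to the first $D+1$ features are
$$\frac{\rho w_j}{\sqrt{2D}}(\delta_{\rm win}-\delta_{\rm lose})\qquad\text{and}\qquad\frac{\delta_{\rm win}+\delta_{\rm lose}}{\sqrt2}.$$
At the remaining steps they are $0$ and $\sqrt2\,\delta_{\rm lose}$. The last three measures are the transition laws of $s_0$, *win* and *lose*. Constants and the indicator of *win* are linear. All the required norms are at most $\sqrt6$.

For Assumption 2, let $\Phi_j(s)=\max_a\langle x(s,a),w_j\rangle/D$. The optimal value of a task in pair $k$ is
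$$22ck+\frac{H'}2+\frac{10c}{J}\sum_j\mathbb E\,\Phi_j(s).$$
By Lemma 1(i), $\Phi_j(s)=\|w_j\|_1/D\ge0.4$ if $s_{z_j}=1$, and $|\Phi_j(s)|\le0.05$ otherwise. The event $s_{z_j}=1$ has probability $3/4$ in $\mathcal M^+$ and $1/4$ in $\mathcal M^-$. So values within a pair differ by at least $10c(0.2-0.05)=1.5c$. Since $|\Phi_j|\le1$, values in different pairs differ by at least $2c$.

*Part (a).* Suppose the protocol runs at most $\lfloor M/2\rfloor K_0/20$ episodes. Some complete pair then receives at most $K_0/20$ episodes in expectation. It receives more than $K_0$ with probability at most $1/20$.

Let $I$ be the set of agents holding this pair. Since $N\ge M$ and $(1-2/M)^{M-1}\le e^{-2}$, we have $\Pr(|I|\ge2)\ge1-3e^{-2}>1/2$. Condition on such an $I$ and on the tasks of the other agents. The signs $\beta\in\{\pm\}^I$ are uniform.

For fixed $\beta$, let Bob simulate the agents with sign $+$, and let Alice simulate everyone else. A party that is about to exceed $K_0$ episodes on the pair aborts. One flag before each uploaded bit signals this, so at most $2B$ bits are exchanged.

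Let $\mathcal E_\beta$ be the event that the output splits $I$ as $\beta$ does. Lemma 3 gives
$$\Pr\nolimits_\beta(\mathcal E_\beta\text{ and at most }K_0\text{ episodes on the pair})\le\Pr\nolimits_{(-,\dots,-)}(\mathcal E_\beta)+\tfrac18 .$$
Any output agrees with at most two of the $2^{|I|}\ge4$ sign vectors. The right side thus averages to at most $5/8$. The protocol fails with probability at least $\frac12\cdot\frac38-\frac1{20}>0.1$ on the random pool, and hence on some fixed pool.

*Part (b).* Suppose agent $i$ has a budget of at most $K_0$ episodes. With probability at least $\frac23(1-e^{-2})>\frac12$, its task lies in a complete pair that some other agent also holds. In that case the correct partition, together with the other agents' assignments, determines the sign of $i$.

Condition on the pool, the coins, the other assignments and the pair of $i$. The other messages are then independent of the sign and message of $i$. Apply Lemma 3 with Bob as agent $i$ and Alice silent. Every guess of the sign is wrong with average probability at least $(1-\frac18)/2$. So the protocol fails with probability greater than $0.2$. ∎

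### A.5 Proof of Proposition 1

Fact 3 assumes known rewards, so each agent simulates an auxiliary MDP of horizon $2H$. At step $h\le H$, it stops its episode with probability $1/(H-h+1)$. On stopping, it moves to an absorbing winning state with probability $r_h(s_h,a_h)$, and otherwise to an absorbing losing state. The winning state pays $1$ at steps $H+1,\dots,2H$, and all other rewards are zero.

The constant $1=\langle\phi,\mu_h(\mathcal S)\rangle$ is linear, so this is a linear MDP of dimension $O(d)$ with known rewards. The stopping step is uniform on $[H]$, so every policy keeps its value.

Each agent runs the algorithm of Fact 3 with confidence $1-1/(20N)$. By that fact and Azuma's inequality, the stated number of episodes puts every agent's average return within $c/8$ of its optimal value, with probability at least $0.9$. The agents upload these averages rounded to within $c/16$. The server groups those within $c/2$ of each other. ∎

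## Appendix B. Proofs of Section 4

For every linear $f$, the spanner property gives
$$\max_a f(s,a)^2\le d^2\,\mathbb E_{a\sim\pi^0(s)}f(s,a)^2.\tag{4}$$
In either task, every $\pi\in\Pi$ and every $F:\mathcal S\to\mathbb R$ satisfy
$$\mathbb E_\pi\phi(s_h,a_h)=\mathbb E_{\pi^0}[W_h^\pi\phi(s_h,a_h)],\qquad\mathbb E_\pi F(s_{h+1})=\mathbb E_{\pi^0}[W_h^\pi F(s_{h+1})].\tag{5}$$
These follow by induction on $h$. Averaging over $k_h$ derives the first identity from the second at step $h-1$. The second follows from the first because $\mathbb P_hF$ is linear. Note also that $|W_h^\pi|\le d^H$.

### B.1 Proof of Lemma 4

Assume $|\mathcal X|\ge2$, and close $\mathcal F$ under negation. With probability $1-O(\delta)$, the empirical laws $\hat P,\hat P'$ are each within $\Delta/2$ of the true laws in $\|\cdot\|_{\mathcal F}$, where $\Delta=O(\sqrt{\iota_0/m})<\alpha/4$. Condition on such samples.

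*A random summary.* Put $U=\lceil128\ln|\mathcal X|/\alpha^2\rceil$ and $\beta=8\iota_0/\alpha$. Define a law $\mathsf A$ on sequences $\omega=(f_1,\dots,f_U)\in\Omega=\mathcal F^U$ by
$$\mu_i(x)\propto\exp\Big(\frac\alpha8\sum_{j<i}f_j(x)\Big),\qquad\mathsf A(f_i=f\mid f_{<i})\propto\exp\big(\beta(\hat Pf-\mu_if)\big).$$
Define $\mathsf B$ in the same way from $\hat P'$. The average $\bar\mu_\omega=\frac1U\sum_i\mu_i$ depends only on $\omega$.

The regret bound for exponential weights gives $\frac1U\sum_i(\hat Pf_i-\mu_if_i)\le\alpha/8$. Let
$$g_i=\|\hat P-\mu_i\|_{\mathcal F}-(\hat Pf_i-\mu_if_i).$$
Then $\mathbb E_{\mathsf A}[e^{\beta g_i}\mid f_{<i}]\le|\mathcal F|$. By Markov's inequality, $\frac1U\sum_ig_i\le\alpha/8$ with probability $1-\delta$. On this event, convexity gives
$$\|\hat P-\bar\mu_\omega\|_{\mathcal F}\le\alpha/4.\tag{6}$$

*Stability.* Suppose $P=P'$. Each conditional law of $\mathsf A$ is then that of $\mathsf B$ tilted by $e^X$, where $|X|\le\beta\Delta$. By Hoeffding's lemma and Jensen's inequality, its likelihood ratio has second moment
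$$\frac{\mathbb E_{\mathsf B}e^{2X}}{(\mathbb E_{\mathsf B}e^X)^2}\le e^{2\beta^2\Delta^2}.$$
Multiplying over the steps gives $\mathbb E_{\mathsf A}[\mathsf A/\mathsf B]\le e^{2U\beta^2\Delta^2}$. Put $\Gamma=e^{2U\beta^2\Delta^2}/\delta$. Then $\mathsf A(\omega)\le\Gamma\,\mathsf B(\omega)$ with $\mathsf A$-probability at least $1-\delta$.

*The message.* Use shared randomness to draw $|\Omega|\lceil\ln(1/\delta)\rceil$ uniform points $(\omega,y)\in\Omega\times[0,1]$. Alice takes the first point with $y\le\mathsf A(\omega)$. It exists with probability at least $1-\delta$, and its sequence has law $\mathsf A$. She sends a shared random hash of this sequence, of length
$$\big\lceil\log_2\big(\Gamma\lceil\ln(1/\delta)\rceil/\delta\big)\big\rceil=O(\iota_0+U\beta^2\Delta^2),$$
which is the claimed bound.

Bob lists the sampled sequences with $y\le\Gamma\,\mathsf B(\omega)$ and $\|\hat P'-\bar\mu_\omega\|_{\mathcal F}\le\alpha/2$. He accepts if one of them has Alice's hash.

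If $P=P'$, then (6) and stability put Alice's sequence on the list with probability $1-O(\delta)$. If $\|P-P'\|_{\mathcal F}\ge\alpha$, then (6) keeps it off the list. The expected length of the list is at most $\Gamma\lceil\ln(1/\delta)\rceil$, so a hash collision has probability at most $\delta$. ∎

### B.2 Proof of Lemma 5

Let $\Sigma_h=\mathbb E_{\pi^0}\phi\phi^\top$ at step $h$. Take $\lambda$ to be a large constant times $\iota c^2$. By Fact 4, with probability $1-O(c)$,
$$\tfrac12(\Sigma_h+\lambda I)\preceq\Lambda_h\preceq2(\Sigma_h+\lambda I)\quad\text{for all }h.\tag{7}$$
This remains true when the entries of $\Lambda_h$ are rounded to precision $\lambda/(10d)$.

By Fact 5, with probability $1-O(c)$ we have $\|\hat Q_h-r_h-\mathbb P_h\hat V_{h+1}\|_h=O(\sqrt{d\iota}\,c)$ for all $h$. Jensen's inequality and (4) then give
$$\|\hat Q_h-Q_h^*\|_h\le O(\sqrt{d\iota}\,c)+d\,\|\hat Q_{h+1}-Q^*_{h+1}\|_{h+1}.$$
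Write $Q_h^*=\langle\phi,\theta_h^*\rangle$. Our coordinates ensure that $\|\theta_h-\theta_h^*\|_2\le3H\sqrt d$. Hence
$$\|\theta_h-\theta_h^*\|_{\Sigma_h+\lambda I}\le\sigma,\tag{8}$$
where $\sigma$ is a large constant times $d^H\sqrt\iota\,c$. The same bounds hold for Bob.

If the tasks are equal, (7) and (8) give $\Lambda_h'\preceq4\Lambda_h$ and $\|\theta_h-\theta_h'\|_{\Lambda_h'}\le2\sqrt2\,\sigma$. So Step 1 passes.

If Step 1 passes, then $\Sigma_h'\preceq16(\Sigma_h+\lambda I)$. With (8), this proves the first two bounds of the lemma. Also $\|\hat Q_h-Q_h'^*\|_h'\le3\sqrt2\,\sigma+\sigma$, so $\|Q_h^*-Q_h'^*\|_h'\le10\sigma$. Finally,
$$u_h=\mathbb P_h'(V^*_{h+1}-V'^*_{h+1})+Q_h'^*-Q_h^*,$$
and (4) gives $\|u_h\|_h'\le10(d+1)\sigma\le20d\sigma$. ∎

### B.3 Proof of Lemma 6

For any policy $\pi$, telescoping in Bob's task gives
$$V_1'^\pi(s_0)-V_1^*(s_0)=\sum_h\mathbb E_\pi'u_h+\sum_h\mathbb E_\pi'\big[Q_h^*(s_h,a_h)-V_h^*(s_h)\big].$$
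The last sum is nonpositive, and it vanishes for Alice's optimal policy. Apply the identity to Bob's optimal policy if his value is larger, and to Alice's otherwise. By Assumption 2, some step $h$ has $\sup_\pi|\mathbb E_\pi'u_h|>c/H$.

Fix this $h$ and write $v(\pi)=\mathbb E'_\pi u_h$. The optimal action values for the reward $\pm u_h$ at step $h$ are linear and bounded by $H$. Acting greedily on their approximations in $\mathcal N$ loses at most $2Hc^2$. Hence $\max_\Pi|v|\ge c/H-2Hc^2$.

Let $\hat v(\pi)$ be the average of $W_h^\pi u_h(s_h,a_h)$ over the episodes of Step 2. It is a linear functional of $\hat\phi_h^\pi$, and it is unbiased by (5). Its terms are bounded by $\mathrm{poly}$ and have variance at most $\mathrm{poly}\cdot c^2$. By Bernstein's inequality and a union bound, with probability $1-O(c)$,
$$\max_\Pi|\hat v-v|\le\mathrm{poly}\cdot c^2\le\frac{c}{8H\sqrt d}.$$
In particular, $\max_\Pi|\hat v|\ge c/(2H)$.

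Let $X=\hat v(\pi)^2/\max_\Pi\hat v^2$, with $\pi\sim\mathcal D_h$. By Fact 6, $\mathbb EX\ge1/d$. Since
$$X\le\frac1{2d}+\sum_{k=1}^{k_0}2^{1-k}\mathbf 1\{X\ge2^{-k}\},$$
some $k$ has $\Pr(X\ge2^{-k})\ge2^k/(4dk_0)$.

With probability at least $1-c$, one of the policies drawn for this $k$ therefore has $|\hat v(\pi)|\ge2t$. As $t\ge c/(8H\sqrt d)$, it has $|v(\pi)|\ge t$. ∎

### B.4 Proof of Theorem 2

There are $\tilde O(d)$ experiments, and each has $\alpha\ge1/\mathrm{poly}$. When $C$ is large, $m$ meets the sample requirement of Lemma 4, and all the $O(c)$ failure probabilities sum to less than $0.1$. Assume that none of these failures occurs.

If the tasks are equal, no step rejects. Suppose instead that they differ and that Step 1 passes. Take the experiment given by Lemma 6.

Define $g^*$ like $\hat g$, with $Q^*,V^*$ in place of $\hat Q,\hat V$. Its mean is $0$ in Alice's task and $\mathbb E'_\pi u_h$ in Bob's. If the first test of Step 3 passes, the two means of $\hat g$ differ by at most $t/2$. The remainder $e=g^*-\hat g$, which is a function of $(s_h,s_{h+1})$, then satisfies
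$$|\mathbb E_\pi e-\mathbb E'_\pi e|\ge t/2.$$

By Lemma 5, (4) and (5), the second moment of $e$ in either task is at most $64d^{H+2}\sigma^2=Gt/16$. Clipping $e$ to $[-G,G]$ thus changes each mean by at most $t/16$. Replacing $Q_h^*$ and $Q_{h+1}^*$ by their approximations in $\mathcal N$ changes each mean by at most a further $2c^2\le t/16$. So some function in the class has means that differ by at least $t/(4G)=\alpha$, and the second test rejects.

It remains to count costs. Steps 1 and 2 use $O(m)$ episodes. At level $k$ there are $\tilde O(d2^{-k})$ experiments, each using $\tilde O(2^k/c^2)$ episodes. The total is $\tilde O(d/c^2)$.

Each use of Lemma 4 has $\mathcal X=\mathcal S^2$ and $\iota_0=O(d\iota)$, so it costs $\mathrm{poly}\cdot(1+c^2\log|\mathcal S|)$ bits. All other messages together cost $\mathrm{poly}$ bits. ∎

## Appendix C. Auxiliary facts

**Fact 1 (Maurer, 2003).** If $X_1,\dots,X_L$ are independent copies of $X\ge0$, then
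$$\Pr\Big(\frac1L\sum_iX_i\le\mathbb EX-t\Big)\le\exp\Big(-\frac{Lt^2}{2\,\mathbb EX^2}\Big).$$

**Fact 2 (Brascamp and Lieb, 1976).** A probability density proportional to $e^{-\|w\|_2^2/2}$ times a log-concave function has covariance matrix at most $I$.

**Fact 3 (He et al., 2023).** In a linear MDP with known rewards, LSVI-UCB++ has regret $\tilde O(d\sqrt{H^3K}+d^7H^8)$ over $K$ episodes with probability $1-\delta$. The hidden factor is polylogarithmic in $dHK/\delta$.

**Fact 4 (Matrix Chernoff bound; Tropp, 2012).** Let $\hat\Sigma$ be the empirical second moment of $m$ i.i.d. vectors in the unit ball of $\mathbb R^d$, with population second moment $\Sigma$. If $\lambda\ge C_1\log(2d/\delta)/m$ for an absolute constant $C_1$, then with probability $1-\delta$,
$$\tfrac34(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq\tfrac54(\Sigma+\lambda I).$$

**Fact 5 (Least squares).** Suppose the responses and a finite class $\mathcal N$ are bounded by $2H$, and the regression function is within $\varepsilon$ of $\mathcal N$ in the supremum norm. With probability $1-\delta$, least squares on $m$ i.i.d. samples has squared $L_2$ error $O(\varepsilon^2+H^2\log(2|\mathcal N|/\delta)/m)$. This follows from Bernstein's inequality, because each excess loss has variance at most $O(H^2)$ times its mean.

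**Fact 6 (Awerbuch and Kleinberg, 2008; Kiefer and Wolfowitz, 1960).** Every finite set $\mathcal V\subset\mathbb R^d$ has a barycentric spanner with at most $d$ elements. It also has a G-optimal design: a law $\mathcal D$ on $\mathcal V$ such that $\max_{v\in\mathcal V}\langle v,\theta\rangle^2\le d\,\mathbb E_{v\sim\mathcal D}\langle v,\theta\rangle^2$ for all $\theta$.
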